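# Overfitting as Robust Regression in Two-layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model that overfits benignly behaves like ridge regression on its informative features. We identify the corresponding estimator for two-layer convolutional neural networks (CNNs) with activation $\mathrm{ReLU}^q$, $q>2$, allowing arbitrary labels and arbitrary combinations of nearly orthogonal signal patches. Gradient descent on the square loss interpolates the $n$ training examples, and the resulting network predicts like *least absolute deviation* regression with an $\ell_1$ penalty of weight $1/(n\cdot\mathrm{SNR}^q)$, where SNR is the signal-to-noise ratio. The network therefore estimates a median, although it is trained to estimate a mean. It tolerates label noise with no moments and a small constant fraction of adversarial labels. At a suitable SNR it attains the Lasso rate on sparse problems where every kernel interpolator is inconsistent. The analysis also locates the known transition from harmful to benign overfitting exactly, and reveals a second transition, above which a stronger signal makes overfitting harmful again.

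## 1 Introduction

Neural networks can fit noisy training labels exactly and still predict well (Zhang et al., 2017). In linear and kernel regression, this *benign overfitting* is explained by an equivalent estimator. Many weak directions absorb the residuals, and on the remaining directions the interpolator acts like ridge regression (Bartlett et al., 2020, 2021; Shamir, 2022). This description says what the interpolator computes for any labels, and hence when it succeeds.

Cao, Chen, Belkin and Gu (2022) proved benign overfitting for a network that learns features. They studied a two-layer CNN with activation $\max\{0,z\}^q$, $q>2$, on inputs with one signal patch and one noise patch. They found a transition from harmful to benign overfitting at $n\cdot\mathrm{SNR}^q\approx1$, up to logarithmic factors. Their model has one signal direction and clean labels, and later work has treated other distributions one at a time. This leaves open what such a network computes in general, and whether its way of overfitting has statistical properties that ridge regression lacks.

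In this work we answer both questions. Let $a\in\mathbb R^K$ record which signal patches an input contains. We show that the interpolating CNN predicts $\langle a,\hat b\rangle$, where $\hat b$ approximately minimizes

$$\frac1n\sum_{i=1}^n|y_i-\langle a_i,b\rangle|+\frac{\|b\|_1}{n\cdot\mathrm{SNR}^q},\tag{1.1}$$

up to explicit random weights that tend to one with the width. The training objective contains neither the absolute loss nor the penalty. They appear because each example can exert only a bounded net force on the network before its noise patch is memorized. Our contributions are as follows.

- We prove global convergence of gradient descent and the characterization (1.1), with no model relating labels to features. The interpolating network estimates a median. With skewed label noise, it is therefore inconsistent for its own training loss even when the signal is strong.
- We show that overfitting makes the network robust. For an $s$-sparse target, noise with no moments and a fraction $\alpha$ of adversarial labels, its squared error is $O(s\log(nK)/n+\alpha^2\log(e/\alpha))$ at a suitable SNR. Kernel interpolators fail on such data, and so does the same CNN with the noise patches deleted.
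- We find a second phase transition. With order $n$ irrelevant features, overfitting is benign in the window $n^{-1}\ll\mathrm{SNR}^q\ll n^{-1/2}$, up to a factor $\sqrt{\log n}$ at the upper end, and harmful on both sides.
- For the cross-entropy loss, we bound the test error under every distribution of features and labels. In the model of Cao et al. (2022) with label flip rate $p$, we show that the transition is exactly at $(1-2p)\,n\cdot\mathrm{SNR}^q=2$.

Two earlier ideas are closely related. Woodworth et al. (2020) integrated the gradient flow of deep diagonal linear networks and obtained an $\ell_1$ bias. Our change of variables $u\mapsto u^{2-q}$ is theirs. You et al. (2020) and Liu et al. (2022) obtained an $\ell_1$ fit to corrupted labels by adding a pair of trainable parameters for each example. We show that an unmodified CNN creates such variables out of the noise in its inputs, although all examples share the same filters.

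**Notation.** We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$, and $\partial\psi$ for the subdifferential of $\psi$. Positive constants $c,C$ may change between lines. They depend only on $q$ and on quantities declared fixed in the statement at hand. The symbol $o_P(1)$ denotes convergence to zero in probability.

## 2 Related Work

Shamir (2022) showed that minimum norm and maximum margin linear interpolators asymptotically minimize weighted square and squared hinge losses. Barzilai and Shamir (2026) showed that, under suitable conditions, minimum $\ell_p$ norm interpolation with $p>1$ still induces a least squares problem on the signal coordinates. For $p=1$ and Gaussian inputs, the risk decays only logarithmically (Wang et al., 2022). Chatterji and Long (2022) and Donhauser et al. (2022) study this tension between sparsity and interpolation. Muthukumar et al. (2020) avoid it by first running a sparse estimator and then interpolating its residuals.

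For trained networks, Frei et al. (2022) proved benign overfitting on mixture data, and Karhadkar et al. (2024) reduced the required dimension. Kou et al. (2023) treated ReLU CNNs with label flips, Meng et al. (2023) treated XOR data, and Han et al. (2025) studied the stages in which noisy labels are fitted. These results concern classification under particular label models. The dominance of the best initialized filter, which we also use, appears in Allen-Zhu and Li (2020) and Cao et al. (2022).

The estimator (1.1) is classical (Belloni and Chernozhukov, 2011; Wang, 2013). Once we have connected the network to it, our risk bound follows the localization method for Lipschitz losses (Alquier et al., 2019). Dalalyan and Thompson (2019) proved similar guarantees against outliers for a penalized Huber loss.

## 3 Problem Setup

We use a version of the patch model with many features.

**Definition 3.1.** Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ have a common norm $\|\mu\|_2$. An input $x$ consists of $P$ patches $x^{(1)},\dots,x^{(P)}\in\mathbb R^d$, in any order.

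1. One patch is a noise vector $\xi\sim N(0,\sigma_p^2\Pi)$, where $\Pi$ is an orthogonal projection of rank $d$ or $d-1$.
2. Every other patch has the form $\kappa\mu_k$ with $\kappa\in[0,1]$. The *feature vector* $a\in[0,\infty)^K$ has as its $k$-th entry the sum of $\kappa^q$ over the patches of the form $\kappa\mu_k$.
3. The signal patches and the label $y\in\mathbb R$ have an arbitrary joint distribution and are independent of $\xi$.

Put $\iota=\log(dK)$ and $\delta=4\sqrt{\iota/d}$. We assume that any two of the unit vectors $e_k=\mu_k/\|\mu\|_2$ either are opposite or satisfy $|\langle e_k,e_l\rangle|\le\delta$. Orthogonal dictionaries qualify. Random dictionaries qualify with high probability, even when $K\gg d$. The model of Cao et al. (2022) is the case $P=K=2$, $\mu_2=-\mu_1$, $\kappa=1$.

By homogeneity of the network below, we may normalize $\sigma_p\sqrt d=1$. We assume $\mathrm{SNR}=\|\mu\|_2/(\sigma_p\sqrt d)\le1$ and write

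$$\Gamma=n\cdot\mathrm{SNR}^q.$$

**Two-layer CNNs.** Fix $q>2$ and let $\sigma(z)=z_+^q$. The network is

$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m\sum_{l=1}^Pj\,\sigma(\langle w_{j,r},x^{(l)}\rangle).$$

Given $n$ independent examples, the training loss is $L_S(W)=\frac1n\sum_i\ell(f(W,x_i),y_i)$. Unless stated otherwise, $\ell(z,y)=(z-y)^2/2$. For $y\in\{\pm1\}$ we also consider the cross-entropy loss $\log(1+e^{-yz})$. The entries of $W^{(0)}$ are independent $N(0,\sigma_0^2)$ variables, and

$$W^{(t+1)}=W^{(t)}-\eta\nabla L_S(W^{(t)}).$$

We write $\ell_i'^{(t)}$ for the derivative of $\ell(z,y_i)$ at $z=f(W^{(t)},x_i)$.

## 4 Main Results

The objective that the network implicitly minimizes has weights determined at initialization.

**Definition 4.1.** Let $V=[K]\sqcup[n]$. We use $k$ for features, $i$ for examples and $v$ for either. Put $e_i=\xi_i/\|\xi_i\|_2$ and $\bar u=\sigma_0\sqrt{2\log m}$. The *leading activations* and the *budgets* are

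$$U_{j,v}^{(t)}=\max_r\langle w_{j,r}^{(t)},e_v\rangle,\qquad \omega_{j,v}=\max\{U_{j,v}^{(0)}/\bar u,\;2^{-1/2}\}^{2-q}.$$

With $\psi_v(z)=\omega_{+1,v}z_++\omega_{-1,v}z_-$, define

$$J(b)=\frac1n\sum_i\psi_i(y_i-\langle a_i,b\rangle)+\frac1\Gamma\sum_k\psi_k(b_k).$$

The budgets are at most $\bar\omega=2^{(q-2)/2}$ and do not depend on the feature vectors or labels. Each tends to one in probability as $m\to\infty$. Setting them all to one gives (1.1).

**Condition 4.2.** For an accuracy $\epsilon\in(0,1/2]$, a number $Y\ge1$ and a sufficiently large constant $C$:

1. The labels satisfy $\frac1n\sum_iy_i^2\le Y^2$.
2. The width satisfies $m\ge C\iota^3$.
3. The initialization satisfies $\sigma_0\le\epsilon^{1/(q-2)}(\epsilon/P)^{1/q}/(C\sqrt\iota)$.
4. The dimension satisfies $d\ge C\iota P(mnY)^2\epsilon^{-2}\sigma_0^{-2q}$.
5. The learning rate satisfies $\eta\le\epsilon\,C^{-1}P^{-2}(m\sqrt nY\sigma_0^{1-q})^{2-2q}$.

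All requirements are polynomial. If $m,P,Y,1/\epsilon,1/\sigma_0$ and $\log K$ are polylogarithmic in $n$, then $d=n^2\,\mathrm{polylog}(n)$ suffices. Our learning rate is smaller than that of Cao et al. (2022), and neither set of conditions contains the other. Item 1 is not a moment assumption, since $Y$ may grow with $n$. For example, $Y=n^2$ accommodates Cauchy noise. In asymptotic statements, $Y$ is chosen so that item 1 holds with probability tending to one.

**Theorem 4.3.** Under items 2–5 of Condition 4.2, there is an event of probability at least $1-d^{-1}$, determined by the noise patches and the initialization, on which the following holds. For all signal patches and all labels satisfying item 1, gradient descent converges to a limit $W^{(\infty)}$, and there is $\hat b\in\mathbb R^K$ such that:

1. The CNN interpolates: $f(W^{(\infty)},x_i)=y_i$ for all $i$.
2. For any test input with feature vector $a$ and fresh noise $\xi$,
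$$\mathbb E_\xi\big(f(W^{(\infty)},x)-\langle a,\hat b\rangle\big)^2\le\epsilon^2.$$
3. For every $b\in\mathbb R^K$,
$$J(\hat b)\le J(b)+\epsilon\Big(C+\frac1n\sum_i|\langle a_i,b-\hat b\rangle|+\frac{\|b-\hat b\|_1}\Gamma\Big).\tag{4.1}$$

The labels may be chosen by an adversary who sees the inputs and the initialization. Their size does not enter the error term in (4.1). We first deduce the limit of the network for a fixed distribution.

**Corollary 4.4.** Fix $K$, $P$ and a law of $(a,y)$ with $\mathbb E aa^\top$ invertible. Under Condition 4.2, let $n\to\infty$, $\epsilon\to0$ and $\Gamma\to\Gamma_\infty\in(0,\infty]$. Then the distance from $\hat b$ to the set of minimizers of

$$J_\infty(b)=\mathbb E\big[|y-\langle a,b\rangle|-|y|\big]+\|b\|_1/\Gamma_\infty$$

tends to zero in probability.

Suppose that $\mathbb P(y=0)=0$. Zero is the unique minimizer when $\Gamma_\infty\|\mathbb E[\mathrm{sign}(y)a]\|_\infty<1$, and is not a minimizer when this quantity exceeds one. Thus the transition at $n\cdot\mathrm{SNR}^q\approx1$ is the point where the first feature enters a Lasso path.

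When $\Gamma_\infty=\infty$, the network performs median regression. For example, let $a\equiv1$ and let $y$ have finite variance and a unique median. The excess square loss then tends to $(\mathbb Ey-\operatorname{median}y)^2/2$.

Next we turn to rates. Fix $c_0>0$, and let $(a_i,\zeta_i)$ be independent copies of $(a,\zeta)$, independent of the noise patches and the initialization. Write $\Sigma=\mathbb Eaa^\top$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. Assume that, for all $u\ne0$ and $0<z\le1$,

$$\begin{gathered}a\in[0,1]^K,\qquad\Sigma\succeq c_0I,\qquad\mathbb E\exp\big(c_0\langle a,u\rangle^2/\|u\|_\Sigma^2\big)\le2,\\ \max\{\mathbb P(\zeta\ge z\mid a),\ \mathbb P(\zeta\le-z\mid a)\}\le\tfrac12-c_0z.\end{gathered}\tag{4.2}$$

The last assumption says that $\zeta$ has median zero and some mass nearby. Let $b^*$ have at most $s\ge1$ nonzero entries. The labels are $y_i=\langle a_i,b^*\rangle+\zeta_i$, except that an adversary may replace up to $\alpha n$ of them. Put

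$$\mathcal R=\mathbb E_x\big(f(W^{(\infty)},x)-\langle a,b^*\rangle\big)^2,\qquad\Delta=\sqrt{\log(nK)/n}.$$

**Theorem 4.5.** Assume (4.2) and items 2–5 of Condition 4.2, with $m\ge n+K$ and $\epsilon\le1/n$. Suppose that either $\Gamma\le c/\Delta$ or $s=K$, and that

$$r_0:=\sqrt s\,(\Delta+1/\Gamma)+\alpha\sqrt{\log(e/\alpha)}\le c.$$

Then with probability at least $1-C/n$, we have $\mathcal R\le Cr_0^2$ whenever the labels satisfy item 1.

When $\Gamma$ is of order $1/\Delta$, the bound is $O(s\log(nK)/n+\alpha^2\log(e/\alpha))$. For $s=K$, the same bound holds for all larger $\Gamma$. In comparison, the minimax rate for Gaussian design and Gaussian noise under contamination is $s\log(eK/s)/n+\alpha^2$ (Raskutti et al., 2011; Gao, 2020). The CNN achieves its bound while fitting every outlier exactly.

For sparse targets, an upper bound on $\Gamma$ is necessary.

**Theorem 4.6.** Let $a$ be uniform on $\{0,1\}^K$, where $K=\lceil C_0n\rceil$ for a sufficiently large fixed $C_0$. Let $y=a_1+\zeta$, where $\zeta$ is an independent standard Gaussian or standard Cauchy variable. Assume Condition 4.2 with $m\ge n+K$ and $\epsilon\le1/n$. As $n\to\infty$:

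1. If $\Gamma$ is bounded by a fixed constant, then $\mathcal R\ge c$ with probability tending to one.
2. If $\Gamma\to\infty$ and $\Gamma=o(\sqrt{n/\log n})$, then $\mathcal R=o_P(1)$.
3. If $\Gamma/\sqrt n\to\infty$, then $\mathcal R\ge c$ with probability tending to one.

In the third regime, the network fits the label noise with irrelevant signal patches. Unlike the noise patches, these recur at test time.

Our last theorem concerns the loss used by Cao et al. (2022).

**Theorem 4.7.** Fix $K$, $P$ and a law of $(a,y)$ with $y\in\{\pm1\}$. Train with the cross-entropy loss under Condition 4.2 with $Y=\sqrt n\log n$. Let $n\to\infty$, $\epsilon\to0$ and $\Gamma\to\Gamma_\infty\in(0,\infty]$. With probability tending to one, some iterate has $y_if(W^{(t)},x_i)\ge\log(\log n-1)$ for all $i$. At the first such iterate:

1. The test error is at most
$$\inf_b\big\{\mathbb E(1-y\langle a,b\rangle)_++\|b\|_1/\Gamma_\infty\big\}+o_P(1).$$
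2. Suppose the only signal patch is $y^\circ\mu_1$, where $y^\circ$ is a uniform sign, and $y$ is $y^\circ$ flipped independently with probability $p<1/2$.
   - If $(1-2p)\Gamma_\infty>2$, the test error is $p+o_P(1)$ and the test loss on clean labels is $o_P(1)$.
   - If $(1-2p)\Gamma_\infty<2$, the test loss on clean labels is $\log2+o_P(1)$.

Under our conditions, this removes the logarithmic gap between the two regimes of Cao et al. (2022). As in their work, harm is measured by test loss. Below the threshold the output tends to zero, and we make no claim about its sign.

**Comparison with kernel methods.** Kernel interpolation and kernel ridge regression are affine in the labels. So is square loss training of a linearized network for a fixed number of steps. None of these methods satisfies Theorem 4.5.

**Proposition 4.8.** Let $a$ be uniform on $\{0,1\}^K$ and $y=\pm a_1+\zeta$, with $\zeta$ an independent standard Cauchy variable. Let $\hat f(x)=g_0(x)+\sum_ig_i(x)y_i$, where the functions $g_i$ may depend on the training inputs and on independent randomness. For all $n$, $K$, $d$ and SNR, one of the two signs gives

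$$\mathbb P\big(|\hat f(x)\mp a_1|\ge1/2\big)\ge1/8.$$

The noise patches are also essential. Suppose that every input consists of the single patch $\mu_1$ and that $y=b^*+\zeta$ with Cauchy noise. The gradient then depends on the labels only through their mean, which has the law of a single label. The law of the whole trajectory is therefore independent of $n$. Adding a noise patch to each input makes the same network consistent when $\Gamma\to\infty$.

## 5 Overview of Proof Technique

**Main challenges.** Analyses of this CNN usually rely on monotone coefficients and a fixed sequence of training stages. With arbitrary labels, residuals change sign, and a feature may be learned, unlearned and learned again. We must also ensure that no patch loses all its active filters, and that interference between patches stays small for infinite time. One approximate conservation law handles these issues. Throughout this section we assume Condition 4.2 and work on the event of Lemma A.1.

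### 5.1 A Conservation Law for the Leading Filters

Define the response of the network to direction $v$ by

$$\beta_v=\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r},e_v\rangle).$$

Then $f(W,x_i)=\sum_vA_{iv}\beta_v$, where $A_{ik}=\mathrm{SNR}^qa_{ik}$, $A_{ii}=\|\xi_i\|_2^q$, and $A_{ii'}=0$ for examples $i'\ne i$. Each row of $A$ sums to at most $2P$. We record the net force exerted by example $i$, and the net force on direction $v$, as

$$\lambda_i^{(t)}=-\frac{q(q-2)\bar u^{q-2}\eta}{nm}\sum_{t'<t}\ell_i'^{(t')},\qquad\theta_v^{(t)}=\sum_iA_{iv}\lambda_i^{(t)}.$$

In particular,

$$\theta_k=\frac\Gamma n\sum_i\lambda_ia_{ik}.\tag{5.1}$$

Let $\Lambda_t=\sum_{t'<t}\|W^{(t'+1)}-W^{(t')}\|_F$ be the path length. Set $\nu=c_*\sigma_0^{q-1}/(m\sqrt n)$ and $D=6Y/\nu$, where $c_*\le1$ is a small constant depending only on $q$.

**Proposition 5.1.** For either loss, if $\Lambda_t\le D$, then the following hold for all $t'\le t$.

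(a) $L_S(W^{(t'+1)})\le L_S(W^{(t')})-\frac\eta2\|\nabla L_S(W^{(t')})\|_F^2$.

(b) For all $j$ and $v$, we have $U_{j,v}^{(t')}\ge c\bar u$ and

$$\Big|\big(U_{j,v}^{(t')}/\bar u\big)^{2-q}+j\theta_v^{(t')}-\omega_{j,v}\Big|\le\epsilon/4.\tag{5.2}$$

(c) $\|\nabla L_S(W^{(t')})\|_F^2\ge\nu^2\cdot\frac1n\sum_i(\ell_i'^{(t')})^2$.

The first term of (5.2) is positive, so the net force on a direction is limited by its budget. Since $q>2$, that term is close to zero when the leading activation is large. Hence a direction is used only when its budget is spent.

### 5.2 From Budgets to Optimality Conditions

The last two observations are dual feasibility and complementary slackness for $J$. Let $\tau=\epsilon/(4P)$, and define the learned coefficients and the memorized residuals by

$$b_k=\mathrm{SNR}^q\beta_k\mathbf 1\{|\beta_k|>\tau\},\qquad\rho_i=\|\xi_i\|_2^q\beta_i\mathbf 1\{|\beta_i|>\tau\}.$$

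**Lemma 5.2.** Suppose that Proposition 5.1(b) holds at $(W,\lambda)$ and $\|W-W^{(0)}\|_F\le D$. Then, for all $i$ and $k$,

$$\operatorname{dist}(\lambda_i,\partial\psi_i(\rho_i))\le\epsilon,\qquad\operatorname{dist}(\theta_k,\partial\psi_k(b_k))\le\epsilon,\qquad|f(W,x_i)-\langle a_i,b\rangle-\rho_i|\le\epsilon.\tag{5.3}$$

Moreover, $\mathbb E_\xi(f(W,x)-\langle a,b\rangle)^2\le\epsilon^2$ for every choice of test signal patches.

*Proof.* By (5.2), $j\theta_v\le\omega_{j,v}+\epsilon/4$ for both signs $j$. If $j\beta_v>\tau$, then $U_{j,v}^q>\tau$. Item 3 of Condition 4.2 then gives $(U_{j,v}/\bar u)^{2-q}\le\epsilon/4$, so $j\theta_v\ge\omega_{j,v}-\epsilon/2$.

The set $\partial\psi_v(z)$ is $[-\omega_{-1,v},\omega_{+1,v}]$ at $z=0$ and $\{j\omega_{j,v}\}$ when $jz>0$. Thus $\theta_v$ is within $\epsilon/2$ of the required set. For an example $i$, Lemma A.1 gives $|\lambda_i-\theta_i|\le C\delta\le\epsilon/2$. This proves the first two claims. Thresholding changes any output by at most $2P\tau=\epsilon/2$, which proves the third.

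Item 4 gives $D\le\sigma_0\sqrt d$, so every filter has norm at most $3\sigma_0\sqrt d$. Its inner product with fresh noise is a centered Gaussian of variance at most $9\sigma_0^2$. The fresh noise patch therefore contributes at most $C\sigma_0^q\le\epsilon/2$ to the output in $L^2$. ∎

*Proof of Theorem 4.3.* Write $L_t=L_S(W^{(t)})$. Appendix B shows that $L_0\le2Y^2$. We bound the path length by the usual Polyak–Łojasiewicz argument (see Oymak and Soltanolkotabi, 2019).

Suppose that $\Lambda_t\le D$. For $t'\le t$, Proposition 5.1(c) gives $\|\nabla L_S(W^{(t')})\|_F^2\ge2\nu^2L_{t'}$. If $L_{t'}=0$ the iteration has stopped. Otherwise, part (a) gives

$$\sqrt{L_{t'}}-\sqrt{L_{t'+1}}\ge\frac{\eta\|\nabla L_S(W^{(t')})\|_F^2}{4\sqrt{L_{t'}}}\ge\frac\nu4\|W^{(t'+1)}-W^{(t')}\|_F.$$

Summing yields $\Lambda_{t+1}\le4\sqrt{L_0}/\nu\le D$. By induction, $\Lambda_t\le D$ and $L_t\le(1-\eta\nu^2)^tL_0$ for all $t$. Hence $W^{(t)}$ and $\lambda^{(t)}$ converge, and the limit interpolates. Proposition 5.1(b) passes to the limit, so Lemma 5.2 applies there. Its coefficient vector is our $\hat b$, which proves parts 1 and 2.

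For part 3, take any $b$ and put $u=b-\hat b$. Since $\psi_i$ is convex and $\bar\omega$-Lipschitz, (5.3) gives

$$\psi_i(y_i-\langle a_i,b\rangle)\ge\psi_i(y_i-\langle a_i,\hat b\rangle)-\lambda_i\langle a_i,u\rangle-\epsilon|\langle a_i,u\rangle|-2\bar\omega\epsilon,$$

$$\psi_k(b_k)\ge\psi_k(\hat b_k)+\theta_ku_k-\epsilon|u_k|.$$

Sum these with weights $1/n$ and $1/\Gamma$, respectively. The linear terms cancel by (5.1), leaving (4.1). ∎

## 6 Conclusion and Future Work

An interpolating two-layer $\mathrm{ReLU}^q$ CNN performs penalized median regression. This explains its threshold for signal learning, gives it robustness that kernel interpolators lack, and shows that too strong a signal can be harmful. Our analysis needs a fixed second layer, a small learning rate and a nearly orthogonal dictionary, so the learned predictor is linear in the patch features. It remains open whether a similar description holds for continuously distributed signal patches or for deeper networks.

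## Appendix A: Preliminary Lemmas

Condition 4.2 implies $m,n\le d$ and $\delta nP\le c\epsilon$. The constant $c$ can be made arbitrarily small by enlarging the constant in that condition.

**Lemma A.1.** With probability at least $1-d^{-1}$:

1. $|\|\xi_i\|_2^q-1|\le C\delta$ for all $i$, and any two distinct directions $e_v,e_{v'}$ are opposite or satisfy $|\langle e_v,e_{v'}\rangle|\le\delta$.
2. For all $j,r,v$, we have $\|w_{j,r}^{(0)}\|_2\le2\sigma_0\sqrt d$, $|\langle w_{j,r}^{(0)},e_v\rangle|\le3\sigma_0\sqrt\iota$ and $U_{j,v}^{(0)}\ge\bar u/\sqrt2$.

*Proof.* The norm bounds follow from chi-square tail bounds, each with failure probability at most $2e^{-4\iota}$. Each $e_i$ is uniform on the unit sphere of a subspace of dimension at least $d-1$. Its inner product with an independent unit vector therefore exceeds $\delta$ in absolute value with probability at most $2e^{-(d-1)\delta^2/2}\le2e^{-4\iota}$.

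Given the noise patches, the variables $\langle w_{j,r}^{(0)},e_v\rangle/\sigma_0$ are standard Gaussians, independent over $(j,r)$ for each $v$. Each exceeds $3\sqrt\iota$ in absolute value with probability at most $2e^{-9\iota/2}$. A standard Gaussian exceeds $\sqrt{\log m}$ with probability at least $m^{-2/3}$ for large $m$. So $U_{j,v}^{(0)}<\bar u/\sqrt2$ has probability at most $e^{-m^{1/3}}\le e^{-4\iota}$.

There are $O(d^2K)$ events in all, and a union bound finishes the proof. ∎

**Lemma A.2.** The quantity $\mathbb E|\omega_{j,v}-1|$ depends only on $m$ and $q$, and tends to zero as $m\to\infty$. If $m\ge n+K$, then with probability at least $1-C/n$,

$$\min_{j,v}\omega_{j,v}\ge c,\qquad\Big|\frac1n\sum_i(\omega_{+1,i}-\omega_{-1,i})\Big|\le C\sqrt{\frac{\log n}n}.$$

*Proof.* The maximum of $m$ standard Gaussians, divided by $\sqrt{2\log m}$, tends to one in probability. Bounded convergence gives the first claim. If $m\ge n+K$, a union bound shows that all $U_{j,v}^{(0)}\le3\sigma_0\sqrt{\log m}$ with probability at least $1-2m^{-5/2}$. This bounds the budgets from below.

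For the last claim, condition on noise patches satisfying Lemma A.1(1). The Gram matrix of the $e_i$ then has norm at most $2$. We can write $\frac1n\sum_i\omega_{j,i}=F(W_j^{(0)}/\sigma_0)$, with the same function $F$ for both signs. For matrices $G,G'$ with rows $g_r,g_r'$,

$$|F(G)-F(G')|\le\frac C{\sqrt n}\Big(\sum_{i,r}\langle g_r-g_r',e_i\rangle^2\Big)^{1/2}\le\frac C{\sqrt n}\|G-G'\|_F.$$

Gaussian concentration places both averages within $C\sqrt{\log n/n}$ of their common mean, with the required probability. ∎

## Appendix B: Conservation Law Analysis

*Proof of Proposition 5.1.* Write $h_{t'}=\|W^{(t'+1)}-W^{(t')}\|_F$.

**Descent.** By Lemma A.1 and item 3 of Condition 4.2, all initial inner products $\langle w_{j,r}^{(0)},e_v\rangle$ and all initial training outputs are at most one in absolute value. Thus $L_S(W^{(0)})\le2Y^2$ for the square loss, and $L_S(W^{(0)})\le2$ for the cross-entropy loss.

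On the ball $\|W-W^{(0)}\|_F\le2D$, these inner products are at most $3D$ in absolute value. Since $\sigma$ is twice continuously differentiable, on this ball

$$|f(W,x_i)|\le CPD^q,\qquad\|\nabla f(W,x_i)\|_F\le CPD^{q-1},\qquad\|\nabla^2f(W,x_i)\|_{\rm op}\le CPD^{q-2}.$$

Both losses satisfy $0\le\ell''\le1$ and $|\ell'(z,y)|\le|z|+|y|$. As $Y\le D$, we obtain

$$\|\nabla L_S\|_F\le CP^2D^{2q-1},\qquad\|\nabla^2L_S\|_{\rm op}\le CP^2D^{2q-2}.$$

By item 5, a step from the ball of radius $D$ has length at most $D$, and $\eta\|\nabla^2L_S\|_{\rm op}\le1$ along it. This proves (a). Summing (a) and using $D\ge Y/\sigma_0$ gives

$$\sum_{t'\le t}h_{t'}^2\le2\eta L_S(W^{(0)})\le c\epsilon\sigma_0^2,\tag{B.1}$$

where $c$ can be made arbitrarily small.

**One update.** Fix a step $t'$ and a filter $(j,r)$, and write $u_v=\langle w_{j,r}^{(t')},e_v\rangle$. The gradient descent update is exactly

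$$w_{j,r}^{(t'+1)}-w_{j,r}^{(t')}=\sum_v\gamma_ve_v,\qquad\gamma_v=\frac{j(\theta_v^{(t'+1)}-\theta_v^{(t')})(u_v)_+^{q-1}}{(q-2)\bar u^{q-2}}.\tag{B.2}$$

At most $nP$ coefficients are nonzero. No two of their directions are opposite, because a filter cannot be active on both. Since $\delta nP\le1/2$, Gershgorin's theorem gives

$$\|w_{j,r}^{(t'+1)}-w_{j,r}^{(t')}\|_2^2\ge\tfrac12\|\gamma\|_2^2.\tag{B.3}$$

If $u_v>0$, a direction opposite to $e_v$ has coefficient zero. The updated inner product $\tilde u_v$ then satisfies

$$|\tilde u_v-u_v-\gamma_v|\le\delta\|\gamma\|_1\le\delta\sqrt{2nP}\,h_{t'}.\tag{B.4}$$

**The conservation law.** Let $\phi(u)=(u/\bar u)^{2-q}$. We show by induction on $t'\le t$ that $U_{j,v}^{(t')}>0$ and

$$\big|\phi(U_{j,v}^{(t')})+j\theta_v^{(t')}-\omega_{j,v}\big|\le\sum_{t''<t'}E_{t''},\qquad E_{t''}=C\Big(\frac{\delta\sqrt{nP}\,h_{t''}}{\sigma_0}+\frac{h_{t''}^2}{\sigma_0^2}\Big).\tag{B.5}$$

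The right side is at most $\epsilon/4$, by $\Lambda_t\le D$, item 4 and (B.1). The case $t'=0$ follows from Lemma A.1(2).

Suppose that (B.5) holds at $t'<t$. Adding its two instances $j=\pm1$ cancels $\theta_v$ and gives

$$\phi(U_{+1,v}^{(t')})+\phi(U_{-1,v}^{(t')})\le2\bar\omega+1.$$

Hence $U_{j,v}^{(t')}\ge c_1\bar u$, where $c_1=(2\bar\omega+1)^{-1/(q-2)}$. By (B.1), $h_{t'}\le c_1\bar u/4$.

Consider a filter that attains the maximum $U_{j,v}$ at time $t'$ or at time $t'+1$. Both of its values $u_v$ and $\tilde u_v$ are at least $U_{j,v}^{(t')}-2h_{t'}\ge c_1\bar u/2$. On this range, $|\phi'|\le C/\sigma_0$ and $|\phi''|\le C/\sigma_0^2$. By (B.2),

$$\phi'(u_v)\gamma_v=-j(\theta_v^{(t'+1)}-\theta_v^{(t')}).$$

Taylor's theorem and (B.4) now give

$$\big|\phi(\tilde u_v)-\phi(u_v)+j(\theta_v^{(t'+1)}-\theta_v^{(t')})\big|\le E_{t'}.$$

Since $\phi$ is decreasing, the maximizer at time $t'$ bounds the increment of $\phi(U_{j,v})+j\theta_v$ from above by $E_{t'}$. The maximizer at time $t'+1$ bounds it from below by $-E_{t'}$. This completes the induction and proves (b).

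**The gradient lower bound.** Sum (B.3) over all filters. For each example $i$, keep only the coefficient of $e_i$ in a filter attaining $U_{+1,i}^{(t')}$. Its absolute value is

$$\frac{\eta q}{nm}|\ell_i'^{(t')}|\,\|\xi_i\|_2^q\big(U_{+1,i}^{(t')}\big)^{q-1}\ge\frac{\eta(c_1\sigma_0)^{q-1}}{nm}|\ell_i'^{(t')}|.$$

This proves (c) with $c_*=c_1^{q-1}/2$. ∎

## Appendix C: Regression

### C.1 Population limit

*Proof of Corollary 4.4.* Condition 4.2 forces $m\to\infty$. The function $\psi_i(z)-|z|$ is Lipschitz with constant $\max_j|\omega_{j,i}-1|$. Lemma A.2 and the law of large numbers therefore give $J(b)-J(0)\to J_\infty(b)$ in probability for each $b$. These functions are uniformly Lipschitz, so the convergence is uniform on compact sets.

For $b\ne0$, the ratio $J_\infty(zb)/z$ tends to $\mathbb E|\langle a,b\rangle|+\|b\|_1/\Gamma_\infty>0$ as $z\to\infty$. The convex function $J_\infty$ thus has a nonempty compact convex set $B$ of minimizers.

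Fix $r>0$ and suppose that $\operatorname{dist}(\hat b,B)>r$. Let $b^\circ$ be the projection of $\hat b$ onto $B$, and let $b'$ be the point of the segment $[b^\circ,\hat b]$ at distance $r$ from $b^\circ$. Convexity and (4.1) give

$$J(b')-J(b^\circ)\le C\epsilon(1+r)\to0.$$

On the compact set $\{b:\operatorname{dist}(b,B)=r\}$, however, $J_\infty$ exceeds its minimum by a fixed positive amount. By uniform convergence, the supposed event has vanishing probability. ∎

### C.2 Robust estimation

*Proof of Theorem 4.5.* Condition on noise patches and an initialization satisfying Lemmas A.1 and A.2. Put $\hat u=\hat b-b^*$ and

$$G(u)=J(b^*+u)-J(b^*)-\epsilon\big(C+(1+1/\Gamma)\|u\|_1\big),$$

with $C$ as in (4.1). Since $|\langle a_i,u\rangle|\le\|u\|_1$, inequality (4.1) and convexity of $J$ give $G\le0$ on the segment $[0,\hat u]$. It suffices to show that $G>0$ on the boundary of

$$\mathcal U=\{u:\|u\|_\Sigma\le r,\ \|u\|_1\le R\}.$$

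Here $r\le1$ is a large constant multiple of $r_0$, and $R$ is a deterministic number chosen below.

**Outliers.** Write $z_i=\langle a_i,u\rangle$, and let $O$ be the set of replaced labels. Restoring these labels changes $J(b^*+u)-J(b^*)$ by at most

$$\frac{2\bar\omega}n\sum_{i\in O}|z_i|\le2\bar\omega\alpha h+\frac{2\bar\omega}n\sum_i(|z_i|-h)_+.$$

We take $h=Cr\sqrt{\log(e/\alpha)}$, and omit the terms involving $h$ if $\alpha=0$. The loss part of $J(b^*+u)-J(b^*)$ is thus at least $\frac1n\sum_i\varphi_i(z_i)-2\bar\omega\alpha h$, where

$$\varphi_i(z)=\psi_i(\zeta_i-z)-\psi_i(\zeta_i)-2\bar\omega(|z|-h)_+.$$

This lower bound no longer depends on the adversary.

**Fluctuations.** Each $\varphi_i$ is $3\bar\omega$-Lipschitz and vanishes at zero, and the pairs $(\varphi_i,a_i)$ are independent. Consider

$$\sup_{\|u\|_1\le R}\Big|\frac1n\sum_i\big(\varphi_i(z_i)-\mathbb E\varphi_i(z_i)\big)\Big|.$$

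Symmetrization, contraction and $\|a_i\|_\infty\le1$ bound its expectation by $CR\sqrt{\log(2K)/n}$. Since $|\varphi_i(z_i)|\le3\bar\omega R$, the bounded differences inequality shows that it is at most $CR\Delta$ with probability at least $1-1/n$.

**Expectation.** For $z>0$, assumption (4.2) gives

$$\mathbb E[|\zeta-z|-|\zeta|\mid a]=\int_0^z\big(1-2\mathbb P(\zeta>z'\mid a)\big)\,dz'\ge c_0\min\{z^2,|z|\}.$$

The same lower bound holds for $z<0$. Now let $z=\langle a,u\rangle$ with $u\in\mathcal U$. By Cauchy–Schwarz,

$$(\mathbb Ez^2)^2\le\mathbb E\min\{z^2,|z|\}\cdot\mathbb E\max\{z^2,|z|^3\}.$$

The last factor is at most $C\|u\|_\Sigma^2$, by (4.2) and $r\le1$. So $\mathbb E\min\{z^2,|z|\}\ge c\|u\|_\Sigma^2$. The sub-Gaussian bound in (4.2) also gives $\mathbb E(|z|-h)_+\le C\alpha r$. Finally,

$$\psi_i(z)=\tfrac12(\omega_{+1,i}+\omega_{-1,i})|z|+\tfrac12(\omega_{+1,i}-\omega_{-1,i})z.$$

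Combining these facts with Lemma A.2 yields

$$\frac1n\sum_i\mathbb E\varphi_i(z_i)\ge c\|u\|_\Sigma^2-C\Delta R-C\alpha r.$$

**Conclusion.** Let $S$ be the support of $b^*$. The penalty satisfies

$$\sum_k\big(\psi_k(b_k^*+u_k)-\psi_k(b_k^*)\big)\ge c\|u_{S^c}\|_1-\bar\omega\|u_S\|_1\ge c\|u\|_1-C\sqrt s\,r.$$

The assumption $r_0\le c$ makes $n$ large, so $\epsilon\le1/n\le\Delta^2$ is small. The terms involving $\epsilon$ can therefore be absorbed, and on $\mathcal U$,

$$G(u)\ge c_2\big(\|u\|_\Sigma^2+\|u\|_1/\Gamma\big)-C_2(\Delta R+rr_0).\tag{C.1}$$

If $\Gamma\Delta\le c_2/(3C_2)$, take $R=\Gamma r^2$. On the boundary of $\mathcal U$, the first bracket in (C.1) is at least $r^2$. Hence $G\ge c_2r^2/3$ there, provided $r\ge3C_2r_0/c_2$.

If $s=K$, take $R=2r\sqrt{K/c_0}$. Every boundary point then has $\|u\|_\Sigma=r$, and $\Delta R\le Crr_0$. Again $G>0$ on the boundary when $r/r_0$ is large enough.

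In both cases $\|\hat u\|_\Sigma\le r$. Theorem 4.3(2) gives $|\sqrt{\mathcal R}-\|\hat u\|_\Sigma|\le\epsilon$, which finishes the proof. ∎

### C.3 The two transitions

*Proof of Theorem 4.6.* Here $\|u\|_\Sigma^2=((\mathbf 1^\top u)^2+\|u\|_2^2)/4$, and (4.2) holds with an absolute constant. Part 2 follows from Theorem 4.5 with $s=1$ and $\alpha=0$.

For the other parts we use the following bound (Vershynin, 2018, Theorem 4.6.1). An $N\times n$ matrix with independent, centered, unit variance entries bounded by an absolute constant has all singular values in $[\sqrt N-C\sqrt n,\sqrt N+C\sqrt n]$, with probability at least $1-2e^{-n}$.

Apply it to the matrix with entries $2a_{ik}-1$, and to the $\lfloor K/2\rfloor\times n$ matrix with entries $\sqrt2(a_{i,2l}-a_{i,2l-1})$. For large $C_0$, with probability tending to one, the two applications give

$$\frac1n\sum_i\langle a_i,u\rangle^2\le C\|u\|_\Sigma^2\quad\text{for all }u,\qquad\|\lambda\|_2\le C\Big\|\sum_i\lambda_ia_i\Big\|_\infty\quad\text{for all }\lambda.\tag{C.2}$$

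Put $\hat u=\hat b-b^*$ and $z_i=\langle a_i,\hat u\rangle$. By (5.3), $|\zeta_i-z_i-\rho_i|\le\epsilon$. It suffices to bound $\|\hat u\|_\Sigma$ from below.

**Part 3.** We have $|\theta_k|\le\bar\omega+1$ for all $k$. So (5.1) and (C.2) give $\|\lambda\|_2\le Cn/\Gamma=o(\sqrt n)$. If $\rho_i\ne0$, then $|\lambda_i|\ge c$ by (5.3) and Lemma A.2. Thus all but $o(n)$ examples have $\rho_i=0$, and hence $|z_i-\zeta_i|\le\epsilon$. With probability tending to one, at least half of the examples have $|\zeta_i|\ge1/2$. Therefore $\frac1n\sum_iz_i^2\ge c$, and (C.2) gives $\|\hat u\|_\Sigma\ge c$.

**Part 1.** Suppose that $\|\hat u\|_\Sigma\le r$ for a fixed $r\in(0,1/2)$. Then $\hat b_1>0$, so (5.1), (5.3) and Lemma A.2 give

$$\frac1n\sum_i\lambda_ia_{i1}\ge c/\Gamma.$$

By (C.2), at most a fraction $Cr$ of the examples have $|z_i|>\sqrt r$. At most a fraction $C\sqrt r+o_P(1)$ have $|\zeta_i|\le2\sqrt r$. Every remaining example has $\operatorname{sign}\rho_i=\operatorname{sign}\zeta_i$ once $\epsilon\le\sqrt r$. Since all $|\lambda_i|\le C$, (5.3) and Lemma A.2 give

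$$\frac1n\sum_i\lambda_ia_{i1}\le\frac1n\sum_i\operatorname{sign}(\zeta_i)a_{i1}+C\sqrt r+o_P(1)=C\sqrt r+o_P(1).$$

As $\Gamma$ is bounded, the two estimates are incompatible for small enough $r$, with probability tending to one. ∎

### C.4 Predictors that are affine in the labels

*Proof of Proposition 4.8.* Condition on all inputs and on the independent randomness, and suppose that the test input has $a_1=1$. With $H=\sum_{i\ge1}|g_i(x)|$, the prediction error has the law of

$$g_0(x)\pm\Big(\sum_ig_i(x)a_{i1}-1\Big)+H\zeta.$$

If $H\ge1/2$, then $H\zeta$ lies in any given interval of length one with probability at most $1/2$. If $H<1/2$, the bracket exceeds $1/2$ in absolute value. For one of the two signs the deterministic part then also exceeds $1/2$ in absolute value, and by symmetry of $\zeta$ so does the error with probability at least $1/2$.

In both cases, the failure probabilities for the two signs sum to at least $1/2$. Since $\mathbb P(a_1=1)=1/2$, the unconditional sum is at least $1/4$. ∎

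## Appendix D: Classification

*Proof of Theorem 4.7.* **Fitting the training set.** Let $T=\lfloor D^2/(4\eta)\rfloor$. If $t<T$ and $\Lambda_t\le D$, then Cauchy–Schwarz, (B.1) and $L_S(W^{(0)})\le2$ give $\Lambda_{t+1}^2\le4\eta T\le D^2$. So Proposition 5.1 applies up to time $T$. By part (a), some $t<T$ has

$$\|\nabla L_S(W^{(t)})\|_F^2\le\frac4{\eta T}\le\frac{32}{D^2}\le\frac{\nu^2}{Y^2}.$$

By part (c), all $|\ell_i'^{(t)}|\le\sqrt n/Y=1/\log n$. Equivalently, all margins are at least $M=\log(\log n-1)$. We apply Lemma 5.2 at the first iterate with this property.

For the cross-entropy loss, $y_i\lambda_i\ge0$. If $y_i\langle a_i,b\rangle\le M-1$, then $y_i\rho_i>0$. Hence (5.3) gives

$$0\le y_i\lambda_i\le\omega_{y_i,i}+\epsilon,\qquad y_i\lambda_i\ge\omega_{y_i,i}-\epsilon\quad\text{if }y_i\langle a_i,b\rangle\le M-1.\tag{D.1}$$

**Part 1.** The argument parallels the perceptron mistake bound. For any fixed $b'$, equations (5.1), (5.3), (D.1) and Lemma A.2 give

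$$\begin{aligned}\frac1n\sum_iy_i\lambda_i&=\frac1n\sum_iy_i\lambda_i(1-y_i\langle a_i,b'\rangle)+\frac1\Gamma\sum_k\theta_kb_k'\\&\le\mathbb E(1-y\langle a,b'\rangle)_++\|b'\|_1/\Gamma_\infty+o_P(1).\end{aligned}$$

For large $n$, (D.1) shows that the left side is at least the fraction of examples with $y_i\langle a_i,b\rangle\le1$, minus $o_P(1)$. Halfspaces in $\mathbb R^K$ have finite VC dimension, so this fraction is $\mathbb P(y\langle a,b\rangle\le1)+o_P(1)$. By Lemma 5.2 and Markov's inequality, the test error exceeds this probability by at most $\epsilon^2$. Taking $b'$ arbitrarily close to the infimum proves part 1.

**Part 2.** Here $\mu_2=-\mu_1$. The examples containing $\mu_1$ with label $+1$ form a fraction $(1-p)/2+o_P(1)$ of the sample. Those with label $-1$ form a fraction $p/2+o_P(1)$. By (5.1), (D.1) and Lemma A.2,

$$b_1\le M-1\ \Longrightarrow\ \theta_1/\Gamma\ge(1-2p)/2-o_P(1),\tag{D.2}$$

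$$b_1\ge0\ \Longrightarrow\ \theta_1/\Gamma\le(1-2p)/2+o_P(1).\tag{D.3}$$

By (5.3), $|\theta_1|\le1+o_P(1)$, and $\theta_1=\operatorname{sign}(b_1)+o_P(1)$ when $b_1\ne0$. The following conclusions hold with probability tending to one.

If $(1-2p)\Gamma_\infty>2$, then (D.2) forces $b_1>M-1$. By symmetry, $b_2<-(M-1)$. The loss is 1-Lipschitz, so Lemma 5.2 bounds the clean test loss by $e^{1-M}+\epsilon\to0$. The clean test error also vanishes, so the error on noisy labels tends to $p$.

If $(1-2p)\Gamma_\infty<2$, then (D.3) excludes $b_1>0$ and (D.2) excludes $b_1<0$. Thus $b_1=0$, and likewise $b_2=0$. By Lemma 5.2, the test loss is within $\epsilon$ of $\log2$. ∎
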